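# Spectra of Random Contractions from the Orthogonality of Characters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat A=\hat u\sqrt{1-\hat T}$, where $\hat u$ is Haar distributed on $U(N)$ and the fixed Hermitian matrix $\hat T$ has $M\le N$ nonzero eigenvalues $0<T_c\le1$. Fyodorov and Sommers found the joint distribution of the eigenvalues of $\hat A$, all $n$-point correlation functions, and their universal limit. We give a short proof of these three results. Orthogonality of characters supplies all mixed moments of the spectrum, and one determinant evaluation identifies the distribution. No Jacobian, Itzykson–Zuber–Harish-Chandra integral or recursion is needed. The finite-$N$ formulae are proved as identities of measures, with coinciding $T_c$ and $T_c=1$ included by continuity. The limit $N\to\infty$ is proved at fixed $M$ and $n$, uniformly for $T_c$ bounded away from zero.

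---

A conservative open system with discrete time is specified by a unitary matrix, which turns the present inner state and the incoming signal into the next inner state and the outgoing signal. The block $\hat A$ acting on the $N$ inner states is a contraction, and its eigenvalues are the resonances of the system. When $M$ channels are open, $1-\hat A^\dagger\hat A$ has $M$ nonzero eigenvalues, the transmission coefficients. Chaotic inner motion without time-reversal symmetry is modelled by drawing the unitary factor of $\hat A$ from the Haar measure. See [1,2] for this background.

Życzkowski and Sommers [3] solved the case of perfect transmission, and Fyodorov [4] that of a single channel. The general solution is due to Fyodorov and Sommers [1,5]. They bring $\hat A$ to triangular form and integrate out the off-diagonal entries. The remaining constrained integral over $U(N)$ is evaluated recursively, with repeated use of the Itzykson–Zuber–Harish-Chandra formula. Keeping the leading terms for large $N$, they recover the correlation functions of weakly non-Hermitian matrices [6].

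Other approaches followed. Supersymmetry gives the mean density for arbitrary singular values [7], and sparse matrix models handle rank-one deviations [8,9]. The closest general method is that of Kieburg and Kösters [10]. They relate the joint densities of eigenvalues and singular values by combining matrix Jacobians with the Harish and spherical transforms. Their matrices are assumed to have a density, so fixed singular values require a further limit, and they do not consider large $N$.

The purpose of this note is to show that the solution of [1] can be read off from moments. The moment formula, Eq. (4) below, is classical. It was applied to characteristic polynomials of these matrices by Fyodorov and Khoruzhenko [11], and to Ginibre matrices by Forrester and Rains [12]. Its right-hand side is the spherical function of [10] at integer points. Our observation is that this formula already determines the whole eigenvalue distribution, and that it factorizes after a Fourier transform in the variables $\ln(1-T_c)$.

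This leads to the joint distribution (13), the correlation functions (16), and their limit (22). These formulae belong to [1]. So do the use of orthogonal polynomials and the idea of replacing the Fourier variables by derivatives. No result of [1] is assumed.

Fix $1\le M\le N$ and consider

$$
\hat A=\hat u\sqrt{\hat G},\qquad \hat G=\operatorname{diag}(1-T_1,\dots,1-T_M,1,\dots,1),\qquad 0<T_c\le 1. \tag{1}
$$

Angular brackets denote the Haar average over $\hat u\in U(N)$. By its invariance, taking $\hat G$ diagonal loses no generality. The eigenvalues $z_1,\dots,z_N$ lie in the closed unit disc $\mathbb D$. For $1\le n\le N$, their correlation function $R_n$ is the measure defined by

$$
\int\varphi\,R_n=\Big\langle\sum_{j_1,\dots,j_n\ \text{distinct}}\varphi(z_{j_1},\dots,z_{j_n})\Big\rangle ,\qquad \varphi\in C(\mathbb D^n). \tag{2}
$$

The joint distribution is $\mathcal P=R_N/N!$. It is a singular measure, since $\prod_j|z_j|^2=\det\hat G$. The average (2) is continuous in $T=(T_1,\dots,T_M)$. We may therefore write the finite-$N$ formulae for distinct $T_c<1$, all other cases being their limits.

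We need some textbook facts about Schur polynomials [13]. Put $\Delta(x)=\prod_{j<l}(x_j-x_l)$. The polynomials

$$
s_h(x_1,\dots,x_N)=\frac{\det\big[x_j^{h_l-1}\big]_{j,l=1}^N}{\Delta(x)}, \tag{3}
$$

labelled by integers $h_1>\dots>h_N\ge1$, form a basis of the symmetric polynomials. The label $h^0=(N,\dots,1)$ gives the constant $1$. By Weyl's formulae, the $s_h$ are the characters of pairwise inequivalent irreducible representations $\rho_h$ of $U(N)$, of dimension $d_h=\Delta(h)/\Delta(h^0)$. Each $\rho_h$ extends multiplicatively to all complex matrices $\hat B$, with $\rho_h(\hat B^\dagger)=\rho_h(\hat B)^\dagger$. Its trace $s_h(\hat B)$ is the value of $s_h$ at the eigenvalues of $\hat B$.

In particular, $s_h(z)=\operatorname{Tr}\big[\rho_h(\hat u)\rho_h(\hat G^{1/2})\big]$. The entries of the matrices $\rho_h(\hat u)$ are mutually orthogonal under the Haar average, with mean square $1/d_h$. Hence

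$$
\big\langle s_h(z)\,\overline{s_{h'}(z)}\big\rangle=\delta_{hh'}\,\frac{\Delta(h^0)}{\Delta(h)}\,s_h(\hat G). \tag{4}
$$

This is the only matrix integral we shall use.

The span of the products $s_h\overline{s_{h'}}$ is an algebra which contains the constants and is closed under conjugation. It separates unordered $N$-tuples, because it contains the coefficients of $\prod_j(x-z_j)$. By the Stone–Weierstrass theorem it is uniformly dense among the continuous symmetric functions on $\mathbb D^N$. Thus Eq. (4) determines $\mathcal P$.

To make $\mathcal P$ explicit, put $\tau_c=\ln(1-T_c)$ and define

$$
\Phi(\tau)=\Delta(T)\prod_{c=1}^M(1-T_c)\,T_c^{N-M} \tag{5}
$$

when all $\tau_c<0$. We extend $\Phi$, and its products with averages, by zero to the rest of $\mathbb R^M$. It is bounded and integrable.

Substituting $x_j=e^{\tau_j}$, $j=1,\dots,N$, in Eq. (3) gives $s_h(x)\Delta(x)\prod_jx_j=\det[e^{h_l\tau_j}]$. Divide by $\Delta(\tau_{M+1},\dots,\tau_N)$ and let these $N-M$ auxiliary variables tend to zero. The corresponding rows are replaced by their Taylor coefficients, so that for $\tau_1,\dots,\tau_M<0$

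$$
\Phi(\tau)\,s_h(\hat G)=\pm\det\begin{bmatrix}\big(e^{h_l\tau_c}\big)_{1\le c\le M}\\[2pt] \big(h_l^m/m!\big)_{0\le m<N-M}\end{bmatrix}_{l=1,\dots,N}. \tag{6}
$$

The sign depends only on $N$ and $M$.

Now apply the Fourier transform $\mathcal F[\psi](\lambda)=\int e^{i\lambda\cdot\tau}\psi(\tau)\,d\tau$, with $\lambda\in\mathbb R^M$. It acts row by row and turns $e^{h_l\tau_c}$ into $1/(h_l+i\lambda_c)$. Multiply the $l$-th column by $\prod_c(h_l+i\lambda_c)$. Each row then lists the values at $h_1,\dots,h_N$ of a polynomial of degree less than $N$, whose coefficients do not depend on $h$. Such a matrix is a fixed matrix times the Vandermonde matrix of $h$. Therefore

$$
\mathcal F\big[\Phi\,s_h(\hat G)\big]=\frac{b(\lambda)\,\Delta(h)}{\prod_{l,c}(h_l+i\lambda_c)}
$$

with $b$ independent of $h$. The factor $\Delta(h)$ cancels the one in Eq. (4). Eliminating $b$ by means of the case $h=h^0$, we obtain

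$$
\mathcal F\big[\Phi\,\langle s_h\overline{s_{h'}}\rangle\big]=\mathcal F[\Phi]\;\delta_{hh'}\prod_{l=1}^N\frac{\nu_{h_l}}{\nu_l},\qquad \nu_k=\nu_k(\lambda)=\frac{\pi}{\prod_{c=1}^M(k+i\lambda_c)}. \tag{7}
$$

The product in Eq. (7) is the moment of an ensemble with a radial weight. To see this, let $\Sigma(a)=\{t\in[0,\infty)^M:\sum_ct_c=a\}$, with the measure $dt=dt_1\cdots dt_{M-1}$ (a unit point mass if $M=1$). For $p\in\mathbb C^M$ set

$$
W(a;p)=\int_{\Sigma(a)}e^{-p\cdot t}\,dt=\sum_{q=1}^M\frac{e^{-p_qa}}{\prod_{c\ne q}(p_c-p_q)}. \tag{8}
$$

The integral is the convolution of the $M$ functions $e^{-p_ca}$ on $a\ge0$, so its Laplace transform at $k$ is $\prod_c(k+p_c)^{-1}$. For distinct $p_c$, partial fractions give the second expression.

The weight $f(z;\lambda)=W(-\ln|z|^2;i\lambda)$ is bounded in modulus by the integrable function $f(z;0)$. In polar coordinates we find, for $k,m\ge1$,

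$$
\int_{\mathbb D}z^{k-1}\bar z^{\,m-1}f(z;\lambda)\,d^2z=\delta_{km}\,\pi\int_0^\infty e^{-ka}W(a;i\lambda)\,da=\delta_{km}\,\nu_k . \tag{9}
$$

By Eq. (3), $s_h\overline{s_{h'}}\,|\Delta|^2$ is a product of two determinants of monomials. Expanding both and using Eq. (9) gives

$$
\int s_h\overline{s_{h'}}\;P_\lambda=\delta_{hh'}\prod_{l=1}^N\frac{\nu_{h_l}}{\nu_l},\qquad\text{where}\quad P_\lambda(z)=\frac{|\Delta(z)|^2}{N!}\prod_{l=1}^N\frac{f(z_l;\lambda)}{\nu_l}. \tag{10}
$$

Comparison of Eqs. (7) and (10) shows that

$$
\boxed{\ \mathcal F\big[\Phi\,\langle X\rangle\big](\lambda)=\mathcal F[\Phi](\lambda)\int_{\mathbb D^N}X\,P_\lambda\ } \tag{11}
$$

for $X=s_h\overline{s_{h'}}$. Both sides are linear in $X$ and continuous in the uniform norm. So Eq. (11) holds for every continuous symmetric $X$.

It remains to compute $\mathcal F[\Phi]$ and invert. We have $\Phi=\det[(1-T_c)T_c^{N-j}]_{c,j=1}^M$. By Euler's beta integral, the $(c,j)$ entry has the transform $(N-j)!/\prod_{k=1}^{N-j+1}(k+i\lambda_c)$. Over the common denominator $\prod_{k=1}^N(k+i\lambda_c)$, the numerator is $(N-j)!$ times a monic polynomial of degree $j-1$ in $i\lambda_c$. This is again a Vandermonde determinant, and

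$$
\mathcal F[\Phi]=(2\pi)^MC\,\Delta(-i\lambda)\prod_{k=1}^N\nu_k,\qquad C=\frac{\prod_{j=1}^M(N-j)!}{(2\pi)^M\pi^N}. \tag{12}
$$

A bounded integrable function $\psi$ is recovered at each point of continuity as

$$
\psi(\tau)=\lim_{\epsilon\downarrow0}\,(2\pi)^{-M}\int e^{-i\lambda\cdot\tau-\epsilon|\lambda|^2}\mathcal F[\psi]\,d\lambda .
$$

Apply this to $\psi=\Phi\langle X\rangle$, and take $\Delta(-i\lambda)$ outside the integral as $\Delta(\partial_\tau)$. We have proved the first result.

*For $1\le M\le N$ and distinct $T_c\in(0,1)$, the joint distribution of the eigenvalues on $\mathbb D^N$ is*

$$
\mathcal P(z)=\frac{C}{N!}\;\hat{\mathcal D}\int_{\mathbb R^M}d\lambda\;e^{-i\lambda\cdot\tau}\,|\Delta(z)|^2\prod_{k=1}^Nf(z_k;\lambda), \tag{13}
$$

*where*

$$
\hat{\mathcal D}=\frac{1}{\Delta(T)}\prod_{c=1}^M\frac{T_c^{M-N}}{1-T_c}\;\prod_{c<d}\Big(\frac{\partial}{\partial\tau_c}-\frac{\partial}{\partial\tau_d}\Big).
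$$

Here and in Eq. (16), the $\lambda$-integral has the meaning just given: one inserts $e^{-\epsilon|\lambda|^2}$, integrates against a continuous function of $z$, and lets $\epsilon\downarrow0$. For $\epsilon>0$ all integrals converge absolutely. Eq. (13) is the formula of [1], together with its normalization.

The correlation functions follow from the same identity (11). Introduce the kernel

$$
K(z,z';\lambda)=\frac{f(z';\lambda)}{\pi}\sum_{k=1}^N(z\bar z')^{k-1}\prod_{c=1}^M(k+i\lambda_c) \tag{14}
$$

and write $K_n=\det[K(z_j,z_l;\lambda)]_{j,l=1}^n$. Then $K_N=N!\,P_\lambda$. By Eq. (9),

$$
\int K(z,w)K(w,z')\,d^2w=K(z,z'),\qquad \int K(w,w)\,d^2w=N.
$$

Expanding the determinant, these two relations give $\int K_m\,d^2z_m=(N-m+1)K_{m-1}$. This is the usual integration rule [14]. It is algebraic and does not require a positive weight. Hence the $n$-point function of $P_\lambda$ is $K_n$. Choosing for $X$ the sum in Eq. (2), we get

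$$
\mathcal F\Big[\Phi\int\varphi\,R_n\Big]=\mathcal F[\Phi]\int\varphi\,K_n . \tag{15}
$$

Inversion gives the second result.

*For $1\le M\le N$, $1\le n\le N$ and distinct $T_c\in(0,1)$,*

$$
R_n(z_1,\dots,z_n)=C\,\hat{\mathcal D}\int_{\mathbb R^M}d\lambda\;e^{-i\lambda\cdot\tau}\prod_{k=1}^N\nu_k(\lambda)\;\det\big[K(z_j,z_l;\lambda)\big]_{j,l=1}^n . \tag{16}
$$

When $n<N-M$, the inversion can be done without any oscillatory integral. Put $a_j=-\ln|z_j|^2$ and

$$
Q(p)=\det\Big[\sum_{k=1}^N(\bar z_jz_l)^{k-1}\prod_{c=1}^M(k+p_c)\Big]_{j,l=1}^n, \tag{17}
$$

so that $K_n=\pi^{-n}Q(i\lambda)\prod_jW(a_j;i\lambda)$. The polynomial $Q$ is symmetric and has degree at most $n$ in each $p_c$.

The function $\Phi$ is a linear combination of products of the functions $e^{\tau_c}(1-e^{\tau_c})_+^m$ with $m\ge N-M>n$. These have $n$ continuous, bounded and integrable derivatives on $\mathbb R$. Multiplying $\mathcal F[\Phi]$ by $Q(i\lambda)$ therefore amounts to applying $Q(-\partial_\tau)$ to $\Phi$. Multiplying it by $e^{-i\lambda\cdot t}$ amounts to the shift $\tau\to\tau+t$. Thus, for $0<|z_j|<1$,

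$$
R_n=\frac{1}{\pi^n\Phi(\tau)}\int_{\Sigma(a_1)}\!dt^1\cdots\int_{\Sigma(a_n)}\!dt^n\;\big[Q(-\partial_\tau)\Phi\big](\tau+t^1+\dots+t^n). \tag{18}
$$

Indeed, multiply both sides by $\Phi$ and integrate against a continuous $\varphi$ compactly supported in that region. By Eqs. (8) and (15), the results are continuous integrable functions of $\tau$ with the same Fourier transform, so they coincide.

As an example, take $M=n=1$, $N\ge3$ and $x=|z|^2\in(1-T,1)$. Eq. (18) becomes

$$
R_1(z)=\frac1\pi\frac{d}{dx}\left[\frac{1-x^N}{1-x}\Big(\frac{x-1+T}{xT}\Big)^{N-1}\right],
$$

which integrates to $N$ and agrees with [1]. That paper also illustrates its solution by a recursion in $M$ for $R_1$, which we neither need nor rederive.

We turn to the limit $N\to\infty$ at fixed $M$ and $n$. Fix $\eta>0$, let $T_c\ge\eta$, and put

$$
z_j=\Big(1-\frac{y_j}{N}\Big)e^{i(\phi+\theta_j/N)},\qquad \omega_{jl}=\theta_j-\theta_l-i(y_j+y_l),\qquad \mu_c=\frac{1-T_c}{T_c}.
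$$

Here $y_j>0$ and $\theta_j\in\mathbb R$ range over bounded sets, and all limits below are uniform in these variables. Since $Na_j\to2y_j$, the argument of $\Phi$ in Eq. (18) stays in the negative orthant for large $N$, so Eq. (5) applies to it. The substitution $t^j=\sigma^j/N$ then gives the exact formula

$$
N^{-2n}R_n=\frac{H_N(T)}{\Delta(T)},\qquad H_N(T)=\frac1{\pi^{n}}\int\big[Q_N(-\partial_\sigma)\psi_N\big](\sigma^1+\dots+\sigma^n,T)\,d\sigma^1\cdots d\sigma^n. \tag{19}
$$

The integral runs over $\sigma^j\in\Sigma(Na_j)$. We have set $Q_N(p)=N^{-n(M+1)}Q(Np)$ and

$$
\psi_N(\sigma,T)=\Delta(T)\frac{\Phi(\tau+\sigma/N)}{\Phi(\tau)}=\Delta(\tilde T)\prod_{c=1}^Me^{\sigma_c/N}\big[1-\mu_c(e^{\sigma_c/N}-1)\big]^{N-M}, \tag{20}
$$

where $\tilde T_c=1-(1-T_c)e^{\sigma_c/N}$.

The last expression in Eq. (20) is holomorphic for all complex $\sigma_c$ and $T_c\ne0$. It converges locally uniformly to $\Delta(T)e^{-\mu\cdot\sigma}$, so its derivatives converge as well. The entries of the determinant $Q_N$ are Riemann sums up to $O(1/N)$, and its coefficients converge to those of

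$$
Q_\infty(p)=\det\Big[\int_0^1e^{-i\xi\omega_{jl}}\prod_{c=1}^M(\xi+p_c)\,d\xi\Big]_{j,l=1}^n .
$$

On $e^{-\mu\cdot\sigma}$ the operator $-\partial_\sigma$ acts as multiplication by $\mu$. Consequently,

$$
H_N(T)\to\Delta(T)L(T),\qquad L(T)=\pi^{-n}Q_\infty(\mu)\prod_{j=1}^nW(2y_j;\mu), \tag{21}
$$

locally uniformly in $T\in(\mathbb C\setminus\{0\})^M$. This settles the case of distinct $T_c<1$.

Equal or perfect transmission coefficients need no new calculation. The polynomial $Q_N$ and the measures on the simplices are symmetric in the channels, while $\psi_N$ changes sign when two channels are exchanged. So $H_N$ is antisymmetric in $T$, and $H_N/\Delta$ is holomorphic.

Around the coordinates of any point of $[\eta,1]^M$ draw small pairwise disjoint circles, using different radii where the centres coincide. On the product of these circles $\Delta\neq0$, so $H_N/\Delta\to L$ uniformly there. Cauchy's formula carries this convergence to a neighbourhood of the chosen point, and also shows that $H_N/\Delta$ is jointly continuous in $T$ and $z$. Since the average (2) is continuous in $T$, Eq. (19) holds on all of $[\eta,1]^M$. By compactness, $N^{-2n}R_n\to L$ uniformly on that set.

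Finally, put $g_c=2\mu_c+1=2/T_c-1$ and $\xi=(1+v)/2$. The $(j,l)$ entry of $Q_\infty(\mu)$ acquires the prefactor $2^{-M-1}e^{-i\omega_{jl}/2}$. These prefactors contribute $2^{-n(M+1)}\prod_je^{-y_j}$ to the determinant. Also, $e^{-y}W(2y;\mu)=2^{M-1}W(y;g)$ by Eq. (8). We arrive at the third result.

*For fixed $M,n$ and $\eta>0$, uniformly for $T\in[\eta,1]^M$ and for bounded $y_j>0$ and $\theta_j$,*

$$
\lim_{N\to\infty}\frac{R_n(z_1,\dots,z_n)}{N^{2n}}=\prod_{j=1}^n\left[\frac1{4\pi}\sum_{q=1}^M\frac{e^{-g_qy_j}}{\prod_{c\ne q}(g_c-g_q)}\right]\det\left[\int_{-1}^1e^{-\frac i2v\omega_{jl}}\prod_{c=1}^M(v+g_c)\,dv\right]_{j,l=1}^n. \tag{22}
$$

*When some $g_c$ coincide, the sum over $q$ is to be read as the integral $W(y_j;g)$ of Eq. (8).*

Up to the overall constant left unspecified there, Eq. (22) is the final formula of [1]. It is the universal form that Fyodorov and Khoruzhenko [6] obtained for finite-rank anti-Hermitian perturbations of the Gaussian unitary ensemble.
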